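\documentclass[11pt, leqno]{article}
\usepackage{times, amsfonts, amsmath, amssymb}
\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\ra{\rightarrow}
\def\eps{\epsilon}
\def\cB{\mathcal{B}}
\def\cN{\mathcal{N}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{The price of dimension in scanning: exact detection boundaries for boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of an elevated mean or intensity on an unknown axis-parallel box of
volume $v$ in $[0,1]^d$. For fixed $d$ the required Kullback-Leibler information is
$\log(1/v)$, as for an interval on the line, which suggests that scanning escapes the curse of
dimensionality. We determine the minimax detection boundary with no restriction on $d$. It is
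$\log (1/v)+2d\log\log (1/(vd))$, with sharp constants, as long as $vd \ra 0$, and it is of order
$1/v$ beyond that range. More generally, we find the boundary for boxes that constrain only $k$
of the $d$ coordinates. A single weighted Bonferroni test with finite sample level attains all of
these boundaries. For large $d$ the boundary can lie far below the logarithm of the number of
essentially different boxes. We then locate the computational curse of dimensionality: polynomially
many statistical queries can improve on the total sum of the data by a power of $v$ if and only if
$k\log(ed/k)=O(\log (1/v))$. Finally, we show that for fixed $d$ and dependent covariates
the worst case boundary is $d \log (1/v)$.
\end{abstract}

\section{Introduction} \label{introduction}

Spatial scanning and bump hunting among covariates (Friedman and Fisher 1999) lead to the
following problem. The data are pairs $(X_i,Y_i)$ with
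\be \label{reg}
Y_i\ =\ \theta\, {\bf 1}(X_i \in B)+Z_i, \qquad i=1,\ldots,n,
\ee
where the $X_i$ are uniform on $[0,1]^d$, the $Z_i$ are $N(0,1)$, and all are independent.
Alternatively, the data are the points $X_i$ of a
\be \label{poi}
\mbox{Poisson process on $[0,1]^d$ with intensity } n\bigl(1+\theta\, {\bf 1}(x \in B)\bigr).
\ee
In both models we test $\theta=0$ against $\theta>0$. The box $B=B_1\times\cdots\times B_d$ is an
unknown member of the class $\cB(d,k,v)$ of boxes that have volume $|B|=v$ and at most $k$ sides
different from $[0,1]$. We measure the signal by its Kullback-Leibler information
$$
I\ =\ nv\,\psi(\theta),
$$
where $\psi(\theta)=\theta^2/2$ in (\ref{reg}) and $\psi(\theta)=(1+\theta)\log(1+\theta)-\theta$
in (\ref{poi}). We write $L=\log (1/v)$.

For fixed $d$ the detection boundary is $I \sim L$, whatever the value of $d$. Results of this kind
were obtained in closely related models by Arias-Castro et al.~(2005), Walther~(2010),
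K\"{o}nig et al.~(2020) and Datta and Sen~(2021). Walther~(2010) also showed that nothing is lost by
scanning in the full space when the signal lives on a marginal. So in this theory additional
coordinates are free. However, Walther and Perry~(2022) demonstrated on the line that asymptotic
optimality can conceal large differences in performance. They proposed to report the
{\sl realized exponent}, which in our notation is the value of $I/\log(e/v)$ at the weakest signal that
a test detects reliably. Their final section calls for a reexamination of the multivariate results in
these terms. This raises a basic question: what is the smallest realized exponent that any test can
have, as a function of the dimension?

A count of windows gives a first guess. If $d \geq L$, then a typical side of a box of volume $v$
omits a fraction of about $L/d$ of the unit interval. A window captures a fixed fraction of the box
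if each of its $2d$ faces is placed to within $1/d$. This leaves about $L$ positions per face and
suggests a penalty of $2d\log L$. For fixed $d$, a term of nearly this size appears in the critical
values of Sharpnack and Arias-Castro~(2016). For all $d$, Litvak and Livshyts~(2022) constructed an
approximating set of $\exp(L+2d\log L+O(d))$ boxes in their work on empty boxes. These are the
closest earlier results that we know. They concern particular families of windows and give no lower
bound for arbitrary tests. Indeed the count cannot always be the answer, since the total sum of the
data detects the signal in every dimension once $vI\ra\infty$. The competition between the sum and the
scan was studied for other classes of sets by Addario-Berry et al.~(2010).

Section~\ref{boundary} gives the detection boundary for all $d$ and $k$, together with the lower bound
for arbitrary tests. Section~\ref{test} constructs one test that attains the boundary everywhere.
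Section~\ref{computation} determines how many statistics must be evaluated to come near it.
Section~\ref{other} treats dependent covariates. All proofs are in the Appendix.

\section{The detection boundary and the realized exponent} \label{boundary}

Throughout, $1\leq k\leq d$, $v$ and $\theta$ may depend on $n$ in any way such that $v \ra 0$ and
$0<\theta\leq\Theta$ for a fixed $\Theta$. The level $\alpha \in (0,1)$ and the number
$\eps\in(0,1)$ are fixed. Put
$$
q=\frac dk, \qquad \ell=\log\Bigl(e+\frac{1}{vk}\Bigr), \qquad S=\min(L,\,q\ell),
$$
and
\be \label{H}
H\ =\ L+k\log q+2k\log (eS).
\ee
The three terms pay for the location of the box, for the choice of its coordinates, and for its
shape.

\begin{Theorem} \label{lower}
Suppose $I\leq (1-\eps)H$ and $vI\ra 0$. Then in either model every sequence of level $\alpha$ tests
satisfies
$$
\limsup_n \inf_{B\in\cB(d,k,v)} \Pr_B(\mbox{test rejects})\ \leq\ \alpha.
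$$
\end{Theorem}

Theorem~\ref{upper} below is the converse. Together they show that the boundary is $(1+o(1))H$ if
$vH \ra 0$, and that it is of order $1/v$ if $vH$ stays away from zero. In the first case the best
possible realized exponent, evaluated at the worst box in the class, is
$$
(1+o(1))\left(1+\frac{k\log (d/k)+2k\log (eS)}{L}\right).
$$
It tends to 1 if and only if $k\log(dL/k)=o(L)$. This is therefore the exact range in which scanning
escapes the curse of dimensionality. For the class of all boxes, $k=d$, the condition $vH\ra 0$
means $vd\ra 0$, and then
$$
H\ \sim\ \log\frac1v+2d\log\log\frac1{vd}.
$$
Table~\ref{table1} lists the resulting regimes. The second term catches up with the first at
$d \approx L/(2\log L)$, a quantity that is still below 3 for $v=10^{-6}$.

\begin{table}[h]
\centering
\begin{tabular}{l|l}
Dimension & Detection boundary for $I$\\ \hline
$d\ll L/\log L$ & $L$\\
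$d\sim \beta L/\log L$ & $(1+2\beta)L$\\
$L/\log L\ll d\leq v^{-1+\eps}$ & $2d\log L$\\
$v^{-1+\eps}\leq d\ll 1/v$ & $2d\log\log (1/(vd))$\\
$d \gtrsim 1/v$ & of order $1/v$
\end{tabular}
\caption{The boundary for the class of all boxes of volume $v=e^{-L}$. The first four rows are exact
up to a factor $1+o(1)$.}
\label{table1}
\end{table}

The fourth row shows that the boundary is not a count of windows. Take $d=\lfloor 1/(vL)\rfloor$.
By Lemma~\ref{core} in the Appendix, with $g=d$, $r=R=1$ and $s=L/2$, a greedy selection produces
$\exp((2-o(1))d\log L)$ boxes of volume $v$, any two of which share less than a fraction $1/e$ of
their volume. Yet the boundary is only $2d\log\log L$. The reason is that a box which trims many
coordinates must avoid many margins of the cube, and this can be detected without finding the box.
A least favorable prior can therefore spend only a small part of the log-volume $L$ on fine
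variations of shape. The remainder must be spent on few coordinates and in a way that cannot be detected.
The construction of such a prior is the main step in the proof of Theorem~\ref{lower}.

\section{A Bonferroni scan for all dimensions} \label{test}

We follow the principle behind the Bonferroni scan of Walther and Perry~(2022): take a sparse
set of windows and divide the level among them by means of weights. Two kinds of windows are used.

\subsection{Box windows}

Let $N_A$ be the number of $X_i$ in the box $A$. In (\ref{reg}) let $\hat\theta_A$ be the average of the
corresponding $Y_i$ and put $T_A=N_A\psi(\hat\theta_A^+)$, with $T_A=0$ if $N_A=0$. In (\ref{poi}) put
$\hat\theta_A=N_A/(n|A|)-1$ and $T_A=n|A|\psi(\hat\theta_A^+)$. Chernoff's bound gives
$\Pr_0(T_A>t)\leq e^{-t}$ for $t\geq 0$.

For a precision $\delta>0$ and integers $i\geq 0$ and $0\leq p<(i+1)e^{i\delta}$ define
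\be \label{grid}
A(i,p)\ =\ \bigl[\,p\delta e^{-i\delta},\ (p\delta+\delta+1)e^{-i\delta}\,\bigr]\cap[0,1].
\ee
An interval $[x,x+e^{-c}]\subset[0,1]$ is contained in $A(i,p)$ for $i=\lfloor c/\delta\rfloor$ and
$p=\lfloor xe^{i\delta}/\delta\rfloor$. This $p$ is in the permitted range because
$x\leq c<(i+1)\delta$. Moreover $|A(i,p)|\leq (1+\delta)e^{-i\delta}\leq e^{2\delta}e^{-c}$.

A box window is specified by integers $m\geq 1$ and $1 \leq k\leq d$, a set of $k$ coordinates, and a pair
$(i_j,p_j)$ for each of them. Its sides in these coordinates are the $A(i_j,p_j)$ with $\delta=1/(mk)$,
and its other sides are $[0,1]$. It receives the weight
$$
w_A\ =\ 2^{-m-k}\binom dk^{-1}\prod_j \frac{e^{-i_j\delta}}{m\,(i_j+2)^{2+1/m}}.
$$
For each $i$ there are at most $(i+2)e^{i\delta}$ values of $p$, and
$\sum_{i\geq0}(i+2)^{-1-1/m}\leq m$. Hence $\sum_A w_A\leq 1$. The grid is in the spirit of those
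of Walther~(2010) and Litvak and Livshyts~(2022). The point of the product weights is that a box
pays little for sides that it hardly trims.

\subsection{Soft windows}

For a bounded function $f$ on the cube put
$$
U_f=\frac{\sum_i f(X_i)Y_i}{\sqrt n\,\|f\|_2}\ \mbox{ in (\ref{reg})},\qquad
U_f=\frac{\sum_i f(X_i)-n\int f}{\sqrt n\,\|f\|_2}\ \mbox{ in (\ref{poi})}.
$$
Under the null hypothesis $U_f$ has mean 0 and variance 1. Under the alternative
\be \label{U}
\Ex_B U_f=\frac{\sqrt n\,\theta\int_B f}{\|f\|_2}, \qquad {\rm Var}_B\, U_f\leq (1+\Theta)^2.
\ee
We use the constant $f=1$ and the functions
$$
f_{a,b}(x)=(1-\gamma)^{\#\{j:\ x_j\notin[h,1-h]\}}, \qquad \gamma=2^{-b},\quad h=\frac{(a+b)4^b}{d},
$$
for all integers $a,b\geq 1$ with $h\leq 1/4$. These discount an observation for every coordinate in
which it is close to the boundary of the cube.

\subsection{The test and its power}

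The test rejects if
\be \label{reject}
T_A>\log\frac{3}{\alpha w_A}\ \mbox{ for some $A$},\quad\mbox{or}\quad
U_{f_{a,b}}^2>\frac{3\cdot 2^{a+b}}{\alpha}\ \mbox{ for some $a,b$},\quad\mbox{or}\quad
U_1^2>\frac3\alpha.
\ee
By the union bound and Chebyshev's inequality its level is at most $\alpha$ for every $n$ and $d$.
It needs no simulation and no knowledge of $k$, $v$ or $\theta$. One may keep only the finitely many box
windows with $m\leq n$ and $\delta\sum_j i_j\leq\log n$ without affecting the next result.

\begin{Theorem} \label{upper}
Suppose that $I\geq(1+\eps)H$ and $vH\ra0$, or that $vI\ra\infty$. Then in either model the test
(\ref{reject}) satisfies
$\inf_{B\in\cB(d,k,v)}\Pr_B(\mbox{test rejects})\ra 1$.
\end{Theorem}

\section{The cost of computation} \label{computation}

In fixed dimension, sparse approximating sets give statistical optimality and almost linear running
time together, see Walther~(2010). The test (\ref{reject}) uses exponentially many windows as $d$ grows,
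and one may hope that an adaptive search avoids this. We examine the question in the
statistical query model of Kearns~(1998) and Feldman et al.~(2017).

A {\sl query} is a function $\phi$ of one observation that is square integrable under the null hypothesis.
An admissible answer is any number that differs from the expectation of $n^{-1}\sum_i\phi$ by at most
the null standard deviation of this average. Queries may be randomized and may depend on earlier answers.
A procedure {\sl succeeds} if, for every $B\in\cB(d,k,v)$ and all admissible answers, its two error
probabilities sum to at most $1/2$. The model covers scans with arbitrary windows and greedy searches,
provided they tolerate a perturbation of each average by one standard error. It does not cover
all algorithms.

\begin{Theorem} \label{sq}
In either model the following statements hold for large $n$.
\begin{itemize}
\item[(a)] Let $H$ and $I$ be bounded by a fixed power of $L$. Then a successful procedure needs
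$\exp((1-o(1))H)$ queries. If $I\geq(1+\eps)H$, then $\exp((1+\eps)H)$ queries suffice.
\item[(b)] If $k\log(ed/k)=O(L)$ and $I\geq v^{-\eps}$, then $v^{-O(1)}$ queries suffice.
\item[(c)] If $k\log(ed/k)/L\ra\infty$ and $I\leq v^{-1+\eps}$, then a successful procedure needs
$\exp(ck\log(ed/k))$ queries, where $c=c(\eps)>0$.
\end{itemize}
The upper bounds are attained by Bonferroni scans that also have asymptotic power 1 on the actual data.
\end{Theorem}

By (a), the optimal realized exponent $H/L$ is also the exponent of $1/v$ in the number of statistics
that an optimal procedure must evaluate. Parts (b) and (c) exhibit a much more severe curse of
dimensionality than the statistical one. For $k=d \approx L^2$, say, information of order $L^2\log L$ is
enough for detection. But polynomially many queries require $I\geq v^{-1+o(1)}$, which is what the total sum of
the data achieves.

\section{Other settings} \label{other}

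The results above carry over to any known product design with continuous marginals, by transforming each
coordinate. Walther~(2010) assumed independent or weakly dependent marginals and left general designs
aside. For these the curse of dimensionality appears already when $d=2$. Consider (\ref{reg}) with $X_i$
drawn from an arbitrary distribution $F$ on $\mathbb{R}^d$, and let $v=F(B)$.

\begin{Theorem} \label{dependent}
Let $d\geq2$ be fixed.
\begin{itemize}
\item[(a)] There is a level $\alpha$ Bonferroni scan, which does not depend on $F$, $v$ or $\theta$, whose
power tends to 1 uniformly in $F$ and in the boxes with $F(B)=v$, provided $I\geq(1+\eps)\,dL$.
\item[(b)] There is a fixed $F$ with continuous marginals such that, if $I\leq(1-\eps)\,dL$, the minimal
power of every level $\alpha$ test over the boxes with $F(B)=v$ is at most $\alpha+o(1)$.
\end{itemize}
\end{Theorem}

Thus the worst case exponent is $d$. It lies strictly between the value 1 for the uniform design and the
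value $2d$ suggested by counting all boxes.

All of our results assume a known baseline and a bounded $\theta$, so that a detectable box contains
many observations. They are first order statements, and the error terms in the proofs decay
slowly. Although they hold uniformly in the dimension, they do not replace a simulation of the realized
exponent at a given sample size.

\newpage
\appendix
\noindent{\LARGE\bf Appendix}
\medskip

\noindent Inequalities are asserted for large $n$. Where a proof distinguishes cases, the sequence is split
into the corresponding subsequences. Note that $H\geq 2k$. So $vH\ra0$ implies $\ell\ra\infty$, $S\ra\infty$
and $k=o(H)$. We use the bound $\Pr(J\geq x)\leq(e\,\Ex J/x)^x$ for binomial $J$ and $x\geq\Ex J$.

\section{Proof of Theorem~\ref{lower}}

For two boxes of equal volume call $\rho=|B\cap B'|/|B|$ their {\sl overlap}. The overlap of a random
box means its overlap with an independent copy.

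\begin{Proposition} \label{prior}
Let $vH\ra0$ and $\lambda=CH$ with $C$ fixed. There is a distribution $\pi$ on $\cB(d,k,v)$ and an event
$\cN$, determined by two independent draws $B,B'$, such that
\be \label{P1}
\Pr(\cN)\leq e^{-(1-o(1))H}, \qquad \Ex\bigl(e^{\lambda\rho};\,\cN^c\bigr)\leq 1+o(1).
\ee
If $k$ is bounded by a fixed power of $L$, then in addition, uniformly in the value of $B$,
\be \label{P2}
\Pr\bigl(\rho>e^{-\frac12\log^2L}\,\big|\,B\bigr)\leq e^{-(1-o(1))H}.
\ee
\end{Proposition}

The theorem follows by the truncated second moment method, see e.g. Butucea and Ingster~(2013). Suppose first
that $vH\ra0$. Let $\Lambda_B=d\Pr_B/d\Pr_0$, and choose $C_0=C_0(\Theta)$ with
$e^{\theta^2}-1\leq C_0\psi(\theta)$ on $(0,\Theta]$. The expectation $\Ex_0\Lambda_B\Lambda_{B'}$ equals
$(1+(e^{\theta^2}-1)|B\cap B'|)^n$ in (\ref{reg}) and $\exp(n\theta^2|B\cap B'|)$ in (\ref{poi}). So it is at most
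$e^{C_0I\rho}$. Under $\Pr_B$ the variable $\log\Lambda_B$ has mean $I$ and variance $O(I)$. Take $\pi$ from
the proposition with $C=C_0$ and put
$$
\Lambda=\int\Lambda_B\,d\pi, \qquad
\tilde\Lambda=\int\Lambda_B\,{\bf 1}\bigl(\log\Lambda_B\leq(1-\eps/2)H\bigr)\,d\pi.
$$
Chebyshev's inequality gives $\Ex_0\tilde\Lambda\ra1$, and (\ref{P1}) gives
\be \label{second}
\Ex_0\tilde\Lambda^2\ \leq\ e^{(1-\eps/2)H}\,\Pr(\cN)+\Ex\bigl(e^{\lambda\rho};\,\cN^c\bigr)\ \leq\ 1+o(1).
\ee
Hence $\tilde\Lambda\ra1$ in $L^2(\Pr_0)$. Since $\Lambda\geq\tilde\Lambda$ and $\Ex_0\Lambda=1$, we get
$\Ex_0|\Lambda-1|\ra0$. So the average power under $\pi$ of any level $\alpha$ test is at most $\alpha+o(1)$.

In general let $I^*=\max(I,v^{-1/2})$, so that $vI^*\ra0$. If $H\leq2I^*$, then $vH \ra 0$ and we are done. Otherwise
decrease $d$ in unit steps until $d=k$, and then decrease both until $d=k=1$. Each step passes to a subclass
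of boxes, the omitted sides being $[0,1]$. A step of the first kind lowers $H$ by at most $3k\log2$, and one of
the second kind at most halves it. So no step divides $H$ by more than 3. At the end
$H\leq 3L\leq2I^*$. Hence some subclass has $2I^*<H\leq6I^*$, and the first part applies to it.

It remains to prove Proposition~\ref{prior}. We build $B$ as a product of independent random boxes on
disjoint sets of coordinates, so that volumes and overlaps multiply. For a random box $W$ of fixed volume
write $M_W(t)=\log\Ex e^{t\rho_W}$. If $\xi\in[0,1]$ is independent of $\rho_W$, then Jensen's inequality
gives $\Ex(e^{t\xi\rho_W}\,|\,\rho_W)\leq(\Ex e^{t\xi})^{\rho_W}$. Therefore
\be \label{compose}
\log\Ex e^{t\xi\rho_W}\ \leq\ M_W\bigl(\log\Ex e^{t\xi}\bigr).
\ee
There are three building blocks. A {\sl slab} of width $w\leq1$ is a uniform choice among $\lfloor1/w\rfloor$
nonoverlapping intervals of length $w$ in one coordinate. Its overlap is 1 with probability at most $2w$ and is
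0 otherwise. The second block supplies the variety of shapes. The third uses up the remaining volume
without being detectable.

\begin{Lemma} \label{core}
Let $g\geq3$ and $r\geq1$ be integers and $0<s\leq g/3$. There is a random box $G\in\cB(gr,g,e^{-2s})$ whose
overlap $\rho_G$ satisfies, for every $R>0$ and every value of $G$,
\be \label{tail}
\Pr\bigl(\rho_G\geq e^{-R}\,\big|\,G\bigr)\ \leq\ e^g\,r^{gR/s}\Bigl(\frac{88R^2}{rs^2}\Bigr)^{g-1}.
\ee
Moreover $\rho_G\leq\exp(-2s+3sJ/g)$ for a random variable $J\sim{\rm Bin}(g,1/r)$.
\end{Lemma}

\begin{Lemma} \label{filler}
There is a universal $C_1$ with the following property. For $t\geq1$ and $0<w\leq1/(C_1t)$ there is a
random box $W$ of volume $w$ in at most $C_1t$ coordinates with $M_W(t)\leq C_1tw$.
\end{Lemma}

{\sl Case 1: $L+k\log q\geq k\log^2L$.} Here the last term of (\ref{H}) is $o(H)$. Form $k$ groups of
$\lfloor q\rfloor$ coordinates. In each group pick one coordinate at random and put a slab of width $v^{1/k}$
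in it. Each group has $Q=\lfloor q\rfloor\lfloor v^{-1/k}\rfloor$ equally likely outcomes, where
$k\log Q\sim H$ and $\log Q\geq\log^2L-2$. Let $J\sim{\rm Bin}(k,1/Q)$ count the groups in which $B$ and $B'$
have the same outcome. Any other group contributes a factor $0$ or $v^{1/k}$ to the overlap, so
$\rho\leq v^{1-J/k}$. For $\cN=\{J\geq k(1-L^{-1/2})\}$ we obtain
$$
\Pr(\cN\,|\,B)\ \leq\ 2^kQ^{-k(1-L^{-1/2})}\ =\ e^{-(1-o(1))H}.
$$
On $\cN^c$ we have $\rho\leq e^{-\sqrt L}$, which gives (\ref{P2}). Convexity of $x\mapsto v^{1-x}$ also gives
$\rho\leq v+2e^{-\sqrt L}J/k$ on $\cN^c$. As $\lambda/k=O(\log Q)$, it follows that
$\lambda\rho\leq\lambda v+\frac12J\log Q$ there. Finally $\rho\leq ev$ if $J\leq k/L$, while
$\Pr(J=j)\leq(eL/Q)^j$ for $j>k/L$. Hence
$$
\Ex\bigl(e^{\lambda\rho};\,\cN^c\bigr)\ \leq\ e^{e\lambda v}+e^{\lambda v}\sum_{j\geq1}\bigl(eL/\sqrt Q\bigr)^j\ \ra\ 1.
$$

{\sl Case 2: $L+k\log q<k\log^2L$.} Now $k>L/\log^2L$, $\log q<\log^2L$ and $H\leq2k\log^2L$. Put
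$$
y=\log\frac1{vH},\quad r=\lfloor q\rfloor,\quad s=\min\Bigl(\frac{L}{\log^3L},\,\frac{ry}{100}\Bigr),\quad
g=k-\Bigl\lceil\frac ks\Bigr\rceil,\quad R=\log^2s.
$$
Then $y\ra\infty$, $s\ra\infty$, $s=o(k)$, $g\sim k$ and $\log r\leq s$. We claim that
\be \label{logs}
\log s\ \geq\ (1-o(1))\log(eS).
\ee
This is clear if $s=L/\log^3L$, so it is enough to show $\log(qy)\geq(1-o(1))\log(q\ell)$. If $\ell<\log q$,
then $\log(q\ell)\sim\log q$ and this holds. If $\ell\geq\log q$, then $L\leq\ell+\log k$ yields
$H/k=O(\ell)$, so $y=\ell-\log(H/k)+o(1)\sim\ell$. This proves (\ref{logs}).

Take $G$ from Lemma~\ref{core}. By (\ref{tail}) and (\ref{logs}),
\be \label{near}
\Pr\bigl(\rho_G\geq e^{-R}\,\big|\,G\bigr)\ \leq\ e^{-(1-o(1))k(\log q+2\log s)}\ \leq\ e^{-(1-o(1))(H-L)}.
\ee
We set $B=G\times W$, where $W$ has volume $w=ve^{2s}=e^{-(1-o(1))L}$ and uses at most $k-g$ further
coordinates. Since $gr+k-g\leq d$, this defines a member of $\cB(d,k,v)$.

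If $\log k\leq\log^{3/2}L$, let $W$ be a slab and $\cN=\{\rho\geq e^{-R}\}$. Then
$\Pr(\cN\,|\,B)\leq2w\,e^{-(1-o(1))(H-L)}=e^{-(1-o(1))H}$. Here $\log H\leq2\log^{3/2}L$, so $y\sim L$,
$s=L/\log^3L$ and $R\sim\log^2L$. Thus $\lambda e^{-R}\ra0$, and (\ref{P1}) and (\ref{P2}) follow.

If $\log k>\log^{3/2}L$, then (\ref{P2}) is not required. We have $L=o(H)$, so (\ref{near}) gives the first part of
(\ref{P1}) for $\cN=\{\rho_G\geq e^{-R}\}$. Also $\lambda=O(g\log(rs))$ by (\ref{logs}). We bound the moment
generating function of $\xi=\rho_G{\bf 1}(\cN^c)$ with two tail estimates. First, (\ref{tail}) gives
$$
\Pr\bigl(\rho_G\geq e^{-s/100}\bigr)\leq e^{-\Gamma_1}, \qquad \Gamma_1=\frac g2\log(er).
$$
Second, let $J_0=g(1/s+9/r)$. Then
$\log\frac{rJ_0}{eg}\geq\max(1,\log\frac r{es})\geq\frac{\log(rs)}{3\log(es)}$, as one sees by
comparing $\log r$ with $2\log(es)$. Hence
$$
\Pr(J>J_0)\leq e^{-\Gamma_2}, \qquad \Gamma_2=\frac{g\log(rs)}{3s\log(es)}.
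$$
Both $\Gamma_1$ and $\Gamma_2$ tend to infinity, $\lambda e^{-R}=o(\Gamma_1)$ and
$\lambda e^{-s/100}=o(\Gamma_2)$. Since $3sJ_0/g=3+27s/r\leq3+y/2$, outside these two events
$\xi\leq\tau:=\min(e^{-s/100},e^{-2s+3+y/2})$. Therefore
$$
\Ex e^{\lambda\xi}\ \leq\ \exp\bigl(\lambda e^{-R}-\Gamma_1\bigr)+\exp\bigl(\lambda e^{-s/100}-\Gamma_2\bigr)
+e^{\lambda\tau}\ \leq\ e^t, \qquad t:=1+\lambda\tau.
$$
The two bounds on $\tau$ yield, respectively,
$$
t\leq1+O\bigl(kse^{-s/100}\bigr)=o(k/s), \qquad tw\leq w+\lambda ve^{3+y/2}=w+Ce^{3-y/2}\ra0.
$$
So Lemma~\ref{filler} provides $W$ within the $k-g\geq k/s$ available coordinates. By (\ref{compose}),
$$
\Ex\bigl(e^{\lambda\rho};\,\cN^c\bigr)\ \leq\ \Ex e^{\lambda\xi\rho_W}\ \leq\ e^{M_W(t)}\ \leq\ e^{C_1tw}\ \ra\ 1.
$$
This proves the proposition, given the two lemmas.

\medskip
{\sl Proof of Lemma~\ref{core}.} Let $\delta=s/g$, let $\zeta_1,\ldots,\zeta_g$ be independent and uniform on
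$[0,1]$, and put $\zeta_0=\zeta_g$. The numbers $c_i=\delta(2+\zeta_i-\zeta_{i-1})$ lie in
$[\delta,3\delta]\subset(0,1]$ and sum to $2s$. Form $g$ groups of $r$ coordinates. In group $i$ pick one
coordinate at random and give it a side of length $e^{-c_i}$, placed uniformly in $[0,1]$. Call the resulting
$r$-dimensional box $G_i$, and let $G=\prod_iG_i$. Then $\rho_G=\prod_i\rho_i$ with
$\rho_i=|G_i\cap G_i'|/\sqrt{|G_i||G_i'|}\leq1$.

If $G_i$ and $G_i'$ use different coordinates, then $\rho_i=e^{-(c_i+c_i')/2}\leq e^{-\delta}$. This gives the
last claim, with $J$ the number of groups in which the coordinates agree. If they agree and the sides are
$[x,z]$ and $[x',z']$, then
$$
\rho_i\ \leq\ \exp\bigl(-\tfrac12|x-x'|-\tfrac12|z-z'|\bigr).
$$
This is trivial for disjoint sides. Otherwise it follows from
$|G_i\cap G_i'|/|G_i|\leq\exp(-|G_i\setminus G_i'|)$ and the symmetric inequality.

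Fix $G$ and $i\leq g-1$, and condition on $\zeta_0',\ldots,\zeta_{i-1}'$ and $G_1',\ldots,G_{i-1}'$. Then $\zeta_i'$
is still uniform, so the length $e^{-c_i'}$ has density at most $e/\delta$. Given the length, $x'$ has density
at most $2/\delta$. So $(x',z')$ has density at most $2e/\delta^2$, and for $u>0$ the conditional expectation of
$\rho_i^{u/\delta}$ is at most
$$
e^{-u}+\frac1r\cdot\frac{2e}{\delta^2}\Bigl(\frac{4\delta}u\Bigr)^2\ =\ e^{-u}+\frac{32e}{ru^2}.
$$
Take $u=s/R+\log r$. Since $e^{-x}\leq x^{-2}$ for $x>0$, this is at most $88R^2/(rs^2)$. Multiply over
$i\leq g-1$ and apply Markov's inequality. As $e^{uR/\delta}=e^gr^{gR/s}$, we obtain (\ref{tail}).

\medskip
{\sl Proof of Lemma~\ref{filler}.} A $(g,r)$-layer consists of $g$ groups of $r$ coordinates. In each group one
coordinate is picked at random and given the side $[0,2^{-1/g}]$. The layer has volume $\frac12$ and overlap
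$\frac122^{J/g}\leq\frac12(1+J/g)$, where $J\sim{\rm Bin}(g,1/r)$. So for $0 \leq u\leq2g$ it satisfies
$$
M(u)\ \leq\ \frac u2+\frac gr\bigl(e^{u/(2g)}-1\bigr)\ \leq\ \frac u2\Bigl(1+\frac2r\Bigr).
$$
Put $t_0=t$ and $t_j=\frac12(1+2/j^2)\,t_{j-1}$, so that $2^{-j}t\leq t_j\leq e^42^{-j}t$. Let
$j^*=\lceil\log_2(e^4t)\rceil$. Let $W$ be the product of independent $(\lceil t_{j-1}\rceil,j^2)$-layers,
$j=1,\ldots,j^*$, and a slab of width $2^{j^*}w\leq2e^4tw\leq1$. Then $|W|=w$. Since $t_{j-1}\geq e^{-4}$ for
$j\leq j^*$, the number of coordinates is $O(t\sum_jj^22^{-j})=O(t)$. By (\ref{compose}) and induction, the
product of the first $j$ layers has $M(t)\leq t_j$. As $t_{j^*}\leq1$, one more application of (\ref{compose})
gives $M_W(t)\leq2(e-1)2^{j^*}w=O(tw)$. $\Box$

\section{Proof of Theorem~\ref{upper}}

In both models $\psi$ is increasing, $\psi(\theta)\leq\theta^2/2$, and $\psi(\theta)/\theta^2$ is nonincreasing.
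By (\ref{U}), $(\Ex_BU_1)^2=nv^2\theta^2\geq2vI$, which settles the case $vI\ra\infty$.

Now let $I\geq(1+\eps)H$ and $vH\ra0$. Take any sequence of boxes $B\in\cB(d,k,v)$, and put
$c_j=\log(1/|B_j|)$, so that $\sum_jc_j=L$. We first note that
\be \label{power}
A\supset B\ \mbox{ and }\ Iv/|A|\ra\infty\quad\mbox{imply}\quad T_A\geq(1+o_p(1))\,Iv/|A|.
\ee
Indeed, $\theta'=\theta v/|A|$ satisfies $n|A|\theta'^2\geq2Iv/|A|\ra\infty$, and $nv\ra\infty$. So Chebyshev's
inequality gives $\hat\theta_A=\theta'(1+o_p(1))$, and also $N_A=n|A|(1+o_p(1))$ in (\ref{reg}). Now
(\ref{power}) follows from $\psi(x\theta)\geq x^2\psi(\theta)$ for $x\in[0,1]$.

Fix $m$ with $e^{-2/m}(1+\eps)>1+2/m$, and fix a set $K$ of $k$ coordinates that contains all $j$ with $c_j>0$.
Rounding each of these sides as described after (\ref{grid}) gives a window $A\supset B$ with $|A|\leq e^{2/m}v$.
Using $i_j\leq mkc_j$ and $\binom dk\leq(eq)^k$ we get
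$$
\log(1/w_A)\ \leq\ L+k\log q+(2+1/m)\sum_{j\in K}\log(e+kc_j)+O(k).
$$
Suppose that
\be \label{cheap}
\frac1k\sum_{j\in K}\log(e+kc_j)\ \leq\ (1+o(1))\log(eS).
\ee
Then the critical value of $A$ is at most $(1+2/m)H$, and by (\ref{power}) the test rejects with probability
tending to 1. By Jensen's inequality the left side of (\ref{cheap}) is at most $\log(e+L)$. So (\ref{cheap}) holds if
$q\ell\geq L/2$.

We may therefore assume $q\ell<L/2$, which implies $S=q\ell$ and $k>e^{L/2}$. We will show that either a soft
window detects $B$ or (\ref{cheap}) holds. Let $a=\lceil\ell\rceil$ and $h_b=(a+b)4^b/d$, and let $\nu_b$ be the number
of sides with $|B_j|\leq1-2h_b$.

Suppose first that there is a $b \geq 1$ with
\be \label{many}
2h_b\leq e^{-L/4}\quad\mbox{and}\quad\nu_b\geq6d\,2^{-b}.
\ee
Write $h=h_b$, $\gamma=2^{-b}$ and $f=f_{a,b}$. Let $u_j$ be the fraction of $B_j$ that lies outside $[h,1-h]$.
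Then $u_j\leq\min(1,2he^{c_j})$. A side of length at most $1-2h$ meets at most one of the two margins, so for these
sides $u_j\leq\min(1,he^{c_j})$. For $0<x\leq e^{-L/4}$ and $c \geq 0$, convexity of $e^c$ gives
$\min(1,xe^c)\leq x+c/\log(1/x)\leq x+4c/L$. Hence $\sum_{j\leq d}u_j\leq2hd-h\nu_b+4$. Furthermore
$$
\int_Bf=v\prod_{j\leq d}(1-\gamma u_j)\geq v\exp\Bigl(-(\gamma+\gamma^2)\sum_{j\leq d}u_j\Bigr), \qquad
\|f\|_2^2\leq\exp\bigl(-2hd(2\gamma-\gamma^2)\bigr).
$$
Combining these bounds with (\ref{many}) yields
$$
\log\frac{(\int_Bf)^2}{v^2\|f\|_2^2}\ \geq\ 2\gamma h\nu_b-6\gamma^2hd-6\ \geq\ 6\gamma^2hd-6\ =\ 6(a+b)-6.
$$
Since $nv^2\theta^2\geq2vI\geq vk\geq e^{-a}$, we conclude from (\ref{U}) that $(\Ex_BU_f)^2\geq e^{5(a+b)-6}$.
As $a\ra\infty$, this is of larger order than the critical value $3\cdot2^{a+b}/\alpha$. So the test rejects with
probability tending to 1.

Suppose now that no $b$ satisfies (\ref{many}). Put $b_0=\lceil\log_2q\rceil$ and $\sigma=16q(a+b_0)$. We claim that
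\be \label{counts}
\#\{j:\ kc_j\geq\sigma8^t\}\ \leq\ 6k\,2^{-t}, \qquad t=1,2,\ldots
\ee
If $\sigma4^t\geq L$, this follows from $\sum_jc_j=L$. Otherwise take $b=b_0+t$. Then
$$
4h_b\ \leq\ \sigma8^t/k\ \leq\ L^{3/2}e^{-L/2}\ \leq\ e^{-L/4}.
$$
Each $j$ counted in (\ref{counts}) has $|B_j|\leq e^{-4h_b}\leq1-2h_b$. So their number is at most
$\nu_b<6d\,2^{-b}\leq6k\,2^{-t}$, as claimed. Summing (\ref{counts}) over $t$ shows that the left side of
(\ref{cheap}) is at most $\log\sigma+O(1)$. Since $\sigma\leq16q\ell(3+\log_2q)$ and $S=q\ell\ra\infty$, this proves
(\ref{cheap}). $\Box$

\section{Proof of Theorem~\ref{sq}}

We begin with the upper bounds. In (a) we have $\ell\sim L$, so (\ref{cheap}) holds for every $B$. The preceding
proof then uses only windows with $\log(1/w_A)\leq(1+2/m)H\leq(1+\eps)H$. There are at most $e^{(1+\eps)H}$ of these
because the weights sum to at most 1.

For (b) use the intervals (\ref{grid}) with $\delta=\eps L/(4k)$ in any $k$ coordinates, subject to
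$\sum_ji_j\leq4k/\eps$. The number of windows is at most
$$
\binom dk\,2^{k+4k/\eps}\,e^L\,(2+4/\eps)^k\ =\ v^{-O(1)}.
$$
Each $B$ lies in one of them with $|A|\leq v^{1-\eps/2}$, so $Iv/|A|\geq v^{-\eps/2}$. With equal weights the critical
value is $O(L)$, and (\ref{power}) gives asymptotic power 1. In both (a) and (b), the query $y{\bf 1}_A(x)$,
respectively ${\bf 1}_A(x)$, is shifted by at least $\sqrt{2Iv/|A|}>2$ null standard deviations. So these windows
also succeed as queries.

For the lower bounds we use the correlation argument of Feldman et al.~(2017). Suppose that a prior $\pi$ satisfies
$\Pr(\rho>\tau\,|\,B)\leq\beta$ for all values of $B$, and that $C_0I\tau\leq\frac12$. We show that at least
$1/(8C_0I\beta)$ queries are needed. In (\ref{reg}) let $1+\chi_B$ be the likelihood ratio of one observation and
work in $L^2$ of its null distribution. In (\ref{poi}) let $\chi_B=\theta{\bf 1}_B$ and work in $L^2([0,1]^d)$. In
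both cases $n\langle\chi_B,\chi_{B'}\rangle\leq C_0I\rho$. We may assume that a query has norm 1 and, in (\ref{reg}), that it
is centered. Its null value is then an admissible answer under $B$ unless
$|\langle\phi,\chi_B\rangle|>n^{-1/2}$. Let ${\cal S}=\{B:\langle\phi,\chi_B\rangle>n^{-1/2}\}$ and $p=\pi({\cal S})$.
By the Cauchy-Schwarz inequality
$$
p^2\ \leq\ n\Bigl\|\int_{\cal S}\chi_B\,d\pi\Bigr\|^2\ \leq\ C_0I(\tau p^2+\beta p),
$$
so $p\leq2C_0I\beta$. The same holds for $-\phi$. Now answer each query by its null value whenever that is
admissible. For a procedure with $N$ queries and $B\sim\pi$, the answers then coincide with those under the null
hypothesis except with probability $4C_0I\beta N$. Success requires this to be at least $\frac12$, as claimed.

For (a) apply this to the prior in (\ref{P2}), and note that $I\leq e^{o(H)}$.

For (c) note that $d\geq k\log(ed/k)\ra\infty$. Put $r_0=\lceil(2e/\eps)^2\rceil$, $g=\min(k,\lfloor d/r_0\rfloor)$ and
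$r=\lfloor d/g\rfloor$. Then $g\geq k/(2r_0)$, $r\geq r_0$ and $r^2\geq ed/k$. In each of $g$ groups of $r$ coordinates
pick one at random and give it the side $[0,v^{1/g}]$. Given $B$, we have $\rho=v^{1-J/g}$ with
$J\sim{\rm Bin}(g,1/r)$. For $\tau=v^{1-\eps/2}$ we have $I\tau\ra0$ and
$$
\beta\ =\ \Pr(J>\eps g/2)\ \leq\ \Bigl(\frac{2e}{\eps r}\Bigr)^{\eps g/2}\leq\ r^{-\eps g/4}\ \leq\ e^{-2ck\log(ed/k)},
\qquad c=\frac{\eps}{32r_0}.
$$
The claim follows since $8C_0I\leq e^L\leq e^{ck\log(ed/k)}$. $\Box$

\section{Proof of Theorem~\ref{dependent}}

(a) We use the following result of Clarkson and Shor~(1989). Among $n'$ points in general position in
$\mathbb{R}^{2d}$, half-spaces cut off at most $C_d(n'j)^d$ subsets of size at most $j$, for every $j\geq1$.
The same bound holds for the {\sl traces} $\{i:x_i\in A\}$ of boxes $A$ on any list of $n'$ points in $\mathbb{R}^d$,
by an embedding as in Pach and Tardos~(2013). Namely, let $R_1(x_i),\ldots,R_{2d}(x_i)$ be the ranks of $x_i$ with respect
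to the coordinates and their negatives, with tied points receiving the same integer rank. A trace has the form
$$
\{i:R_s(x_i)\leq t_s\mbox{ for all }s\}\ =\ \Bigl\{i:\sum_s(2d+1)^{R_s(x_i)-t_s}<2d+\tfrac12\Bigr\}
$$
with integers $t_s$. This is a half-space condition on the vectors $((2d+1)^{R_s(x_i)})_s$, and it persists when they are
perturbed into general position.

Condition on $X_1,\ldots,X_n$. For integers $u\geq0$ and $m\geq1$ consider the traces with size in
$(n2^{-u-1},n2^{-u}]$. Choose a maximal subfamily ${\cal A}_{u,m}$ whose pairwise symmetric differences have more than
$n2^{-u}/m$ elements. We bound its size $M$ by sampling, as in the shallow packing lemma of Dutta et al.~(2016).
If $M\geq1$, draw $n'=\lceil3m2^u\log(2M)\rceil$ indices uniformly with replacement. Two given members agree on the sample
with probability at most $(2M)^{-3}$, so with probability at least $15/16$ all members differ on it. By two
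applications of Markov's inequality, with probability at least $1/2$ at least half of the members contain at most
$4n'2^{-u}$ of the draws. Hence $M/2\leq C_d(4n'^22^{-u})^d=O(2^{ud}\log^{2d}(2M))$ for fixed $m$ and $d$, and so
$$
\log M\ \leq\ ud\log2+O(\log(u+2)).
$$
Give each $A\in{\cal A}_{u,m}$ the weight $w_A=2^{-m}/((u+1)(u+2)M)$, and reject if
$\sum_{i\in A}Y_i/\sqrt{\#A}>\sqrt{2\log(1/(\alpha w_A))}$ for some $A$. This test has level $\alpha$ conditionally on the
design.

Under the alternative $nv\ra\infty$, so $N_B=nv(1+o_p(1))$ uniformly in $F$. Thus the trace of $B$ has an index $u$ with
$u\log2\leq L+o_p(1)$. By maximality it differs from some $A\in{\cal A}_{u,m}$ in at most $2N_B/m$ indices. Given the design,
the standardized sum over $A$ is normal with variance 1 and mean at least
$$
\theta\sqrt{N_B}\,\frac{1-2/m}{\sqrt{1+2/m}}\ =\ (1+o_p(1))\sqrt{2I}\,\frac{1-2/m}{\sqrt{1+2/m}}.
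$$
Its critical value is at most $(1+o_p(1))\sqrt{2dL}$. A large fixed $m$ gives the claim.

(b) We use an arrangement of segments of the type known from the counting of maximal empty boxes, see Dumitrescu and
Jiang~(2013). Take indices modulo $d$. To draw from $F$, pick $j$ uniformly from $\{1,\ldots,d\}$ and $t$ uniformly from
$[1,2]$. Let coordinate $j$ equal $t$, coordinate $j+1$ equal $t-3$, and all other coordinates equal $t-1$. So $F$ lives on
$d$ disjoint segments and has continuous marginals. Given any intervals $[s_j,t_j]\subset[1,2]$, the box with sides
$B_j=[s_{j-1}-3,\,t_j]$ meets the $j$th segment exactly in the points with $t\in[s_j,t_j]$.

Choose each $[s_j,t_j]$ independently and uniformly among $\lfloor1/v\rfloor$ nonoverlapping intervals of length $v$.
Then $F(B)=v$, and the averaged likelihood ratio factors as $\Lambda=\prod_j\Lambda^{(j)}$. Each $\Lambda^{(j)}$ averages the
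likelihood ratios of $\lfloor1/v\rfloor$ essentially disjoint sets, each carrying information $I/d\leq(1-\eps)L$. The argument
leading to (\ref{second}) applies to $\Lambda^{(j)}$ with $L$ in place of $H$ and with $\cN$ the event that the two sets
coincide, since $\Pr(\cN)\leq2e^{-L}$ and the overlap vanishes on $\cN^c$. Hence each $\Lambda^{(j)}$, and therefore $\Lambda$,
tends to 1 in $\Pr_0$-probability. As $\Ex_0\Lambda=1$, this implies $\Ex_0|\Lambda-1|\ra0$. $\Box$

\subsection*{References}

\begin{description}
\item[] Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems.
{\sl Ann. Statist.} {\bf 38}, 3063--3092.
\item[] Arias-Castro, E., Donoho, D. and Huo, X. (2005). Near-optimal detection of geometric objects by fast
multiscale methods. {\sl IEEE Trans. Inform. Theory} {\bf 51}, 2402--2425.
\item[] Butucea, C. and Ingster, Yu.I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix.
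{\sl Bernoulli} {\bf 19}, 2652--2688.
\item[] Clarkson, K.L. and Shor, P.W. (1989). Applications of random sampling in computational geometry, II.
{\sl Discrete Comput. Geom.} {\bf 4}, 387--421.
\item[] Datta, P. and Sen, B. (2021). Optimal inference with a multidimensional multiscale statistic.
{\sl Electron. J. Statist.} {\bf 15}. arXiv:1806.02194.
\item[] Dumitrescu, A. and Jiang, M. (2013). On the largest empty axis-parallel box amidst $n$ points.
{\sl Algorithmica} {\bf 66}, 225--248.
\item[] Dutta, K., Ezra, E. and Ghosh, A. (2016). Two proofs for shallow packings.
{\sl Discrete Comput. Geom.} {\bf 56}, 910--939.
\item[] Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower
bound for detecting planted cliques. {\sl J. ACM} {\bf 64}, Article 8.
\item[] Friedman, J.H. and Fisher, N.I. (1999). Bump hunting in high-dimensional data.
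{\sl Statist. Comput.} {\bf 9}, 123--143.
\item[] Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. {\sl J. ACM} {\bf 45}, 983--1006.
\item[] K\"{o}nig, C., Munk, A. and Werner, F. (2020). Multidimensional multiscale scanning in exponential families:
Limit theory and statistical consequences. {\sl Ann. Statist.} {\bf 48}, 655--678.
\item[] Litvak, A.E. and Livshyts, G.V. (2022). New bounds on the minimal dispersion.
{\sl J. Complexity} {\bf 72}. arXiv:2108.10374.
\item[] Pach, J. and Tardos, G. (2013). Tight lower bounds for the size of epsilon-nets.
{\sl J. Amer. Math. Soc.} {\bf 26}, 645--658.
\item[] Sharpnack, J. and Arias-Castro, E. (2016). Exact asymptotics for the scan statistic and fast alternatives.
{\sl Electron. J. Statist.} {\bf 10}, 2641--2684.
\item[] Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics.
{\sl Ann. Statist.} {\bf 38}, 1010--1033.
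\item[] Walther, G. and Perry, A. (2022). Calibrating the scan statistic: finite sample performance vs. asymptotics.
{\sl J. R. Stat. Soc. Ser. B} {\bf 84}. arXiv:2008.06136.
\end{description}

\end{document}
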